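\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{A Short Proof of the Regret Bound for Online Estimation\\ of Network Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the nodes of a network interact through streams of events, their latent communities can be learned as the events arrive. Fang, Ward and Zheng proposed an online variational algorithm for this task. They bounded its regret over a period $T$, on a network with edge set $A$, by $O(\sqrt T\log^2(T|A|))$. We give a short proof of this theorem, which also removes the logarithmic factor. The proof checks each node's label only against the true configuration, and splits the loss into a martingale and a part that is nearly quadratic. It needs no concentration bound uniform over labelings, no sequence of population maximizers, no truncation of event counts and no convexity of the observed loss. The same argument gives the known guarantee for community recovery and a faster rate of parameter estimation.
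\end{abstract}

\section{Introduction}

Many networks are recorded as timestamped interactions, such as messages exchanged between users. Block point process models describe such data by letting the intensity of events between two nodes depend on their latent communities \citep{matias}. To fit these models in a single pass, \citet{fang} introduced an algorithm which, in each time window, updates a variational distribution on the labels and takes one gradient step in the parameters. Their main result (Theorem 2 there) states that, from a good starting point and with step size $c/\sqrt T$,
\begin{equation}\label{eq:old}
\mathrm{Regret}(T)\le C_0\sqrt T\,(\log(T|A|))^2
\end{equation}
with probability tending to one as the number of nodes $n$ grows.

The difficulty is that labels and parameters are estimated from each other. The original proof begins with a concentration bound uniform over all $K^n$ assignments of the nodes to $K$ communities. A second union bound, over Hamming distances, controls the total likelihood of the wrong assignments. The proof then follows the population maximizer associated with each variational distribution, with two cases according to its distance from the iterate. Finally it splits the regret into three sums, truncates the event counts, and appeals to local convexity of the observed loss. We know of no other proof of \eqref{eq:old}.

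Two observations make these steps unnecessary.
\begin{itemize}
\item The evidence for the label of one node is Lipschitz in the parameter and in the \emph{largest} label error among the nodes. It is therefore enough to check this evidence at the truth, and once at the initial label distribution.
\item After a martingale is subtracted, the gradient of the loss equals the Fisher information times the parameter error, up to a smaller remainder. This one expansion keeps the iterates near the truth and also bounds the regret.
\end{itemize}
From \citet{fang} we keep the plan of an induction over windows followed by a telescoping sum. The result is a bound $C_0\sqrt T$ with $C_0$ independent of $T$ and $n$.

Section~\ref{sec:back} sets up the model and reviews related work, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} discusses their scope. The conditions and complete proofs are in the appendices.

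\section{Background}\label{sec:back}

\subsection{Network Point Processes}

Let $A$ be a given set of directed edges on $n$ nodes, and let $A_i$ be the set of edges with node $i$ as an endpoint. The true labels $z^*\in\{1,\dots,K\}^n$ are treated as fixed, and $\theta^*\in\mathbb R^p$ is the true parameter of the intensities. Neither $K$ nor $p$ grows with $n$. The edges carry independent counting processes $N_e$, $e\in A$. The model assigns to $N_e$ an intensity $\lambda_e(t\mid\theta,z)$, which is predictable from the history of $N_e$ and depends on $z$ only through the endpoints of $e$. We write
\[
\lambda_e^\theta(t)=\lambda_e(t\mid\theta,z^*),\qquad \lambda_e^*=\lambda_e^{\theta^*},
\]
so that $\lambda_e^*$ is the true intensity. Different time windows need not be independent.

The windows have a fixed length, which we take as the unit of time. This affects only constants, and $T$ becomes the number of windows. The log-likelihood and the loss of window $m$ are
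\begin{equation}\label{eq:lik}
l_m(\theta\mid z)=\sum_{e\in A}\Big\{\int_{m-1}^m\log\lambda_e(t\mid\theta,z)\,dN_e(t)-\int_{m-1}^m\lambda_e(t\mid\theta,z)\,dt\Big\},
\qquad \tilde l_m=-\frac{l_m}{|A|}.
\end{equation}
For a product distribution $q=\prod_iq_i$ on labelings, $l_m(\theta\mid q)$ is the average of $l_m(\theta\mid z)$ over $z\sim q$. We identify a labeling with its point mass, and write $q^{i\to k}$ for $q$ with its $i$th factor replaced by the point mass at $k$.

\subsection{Online Variational Inference and Related Analyses}

\citet{cherief} obtain regret bounds for online variational inference, and \citet{hall} and \citet{yang} do so for online estimation of Hawkes processes. These works do not involve latent node labels. \citet{corneck} develop another online variational method for block Poisson processes, aimed at detecting changepoints.

The individual ideas in our proof have precedents. Comparing the score of a node with its value at the true labels and parameters is familiar from batch variational inference for stochastic block models \citep{zhang,liu}. Confining iterates to a ball by a perturbed contraction is the method of \citet{bala} for EM algorithms. The martingale decomposition of a point process likelihood is classical \citep{ogata,andersen}. The telescoping sum is that of \citet{zinkevich}, and \citet{hardt}, among others, use the fact that it needs a convexity inequality only towards the optimum. Our contribution is to combine these ideas into a short analysis of the algorithm below.

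\section{The Online Learning Procedure for Event Streams}\label{sec:alg}

The procedure is Algorithm 2 of \citet{fang}. It starts from a nonrandom parameter $\theta^{(0)}$, a nonrandom product distribution $q^{(0)}$, and fixed positive community proportions $\pi^{(0)}$. For $m=1,\dots,T$ it sets
\begin{align}
q_i^{(m)}(k)&\propto\pi_k^{(m-1)}\exp\Big\{\sum_{w=1}^m l_w\big(\theta^{(w-1)}\mid (q^{(w-1)})^{i\to k}\big)\Big\},\label{eq:q}\\
\theta^{(m)}&=\theta^{(m-1)}-\eta_mg_m,\qquad g_m=\nabla\tilde l_m(\theta^{(m-1)}\mid q^{(m)}),\label{eq:theta}\\
\pi_k^{(m)}&=\frac1n\sum_{i=1}^nq_i^{(m)}(k).\label{eq:pi}
\end{align}
Here $\eta_m>0$ is the step size, and all gradients are in $\theta$. The sum in \eqref{eq:q} is kept as a running total. In the probability statements below, a run that leaves the parameter space counts as a failure.

\section{Local Convergence Analysis}\label{sec:theory}

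We work under Conditions A1--A4 of Appendix~\ref{app:cond}. They are the parts of Conditions C1--C7 of \citet{fang} that the proof uses. In particular, all degrees are of order $d_n=n^{r_d}$, where $0<r_d<1$. The positive constants $\delta,C_0,C,c_1$ depend on the constants in these conditions, on $K,p,\pi^{(0)}$, and on the constants $c,\alpha$ in the step size. They do not depend on $n$ or $T$.

\paragraph{Regret Analysis.}
Following \citet{fang}, define
\[
\mathrm{Regret}(T)=\sum_{m=1}^T\big\{\tilde l_m(\theta^{(m)}\mid z^*)-\tilde l_m(\theta^*\mid z^*)\big\}.
\]

\begin{theorem}\label{thm:regret}
Assume A1--A4 and let $\eta_m=c/\sqrt T$, where $c>0$ is any constant. There is $\delta>0$ such that, whenever $\|\theta^{(0)}-\theta^*\|\le\delta$,
\[
P\big(\mathrm{Regret}(T)\le C_0\sqrt T\big)\ \ge\ 1-CT\exp(-c_1d_n)-C/|A|.
\]
\end{theorem}

Theorem~\ref{thm:regret} implies \eqref{eq:old}, which was stated for fixed $T$. The probability also tends to one when $T$ grows as fast as $\exp(c_1d_n/2)$. A term of the form $T\exp(-c_1d_n)$ appears in the original proof as well.

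\paragraph{Parameter Estimation.}
Decreasing step sizes give a rate of convergence.

\begin{theorem}\label{thm:rate}
Assume A1--A4, let $\eta_m=cm^{-\alpha}$ with $c>0$ and $0<\alpha<1$, and suppose $\log T=o(d_n)$. There is $\delta>0$ such that, whenever $\|\theta^{(0)}-\theta^*\|\le\delta$, for each $m\le T$ and as $n\to\infty$,
\[
\|\theta^{(m)}-\theta^*\|^2=O_p\big(\exp(-c_1m^{1-\alpha})+1/|A|\big),
\]
with implied constants independent of $m$.
\end{theorem}

This improves both terms of the rate $m^{-\alpha}\log^2(T|A|)+|A|^{-1/2}$ in Theorem 3 of \citet{fang}.

\paragraph{Community Recovery.}
Their Theorem 4 is obtained along the way.

\begin{theorem}\label{thm:labels}
Under the assumptions of either theorem above, with probability at least $1-CT\exp(-c_1d_n)$ we have $q_i^{(m)}(z_i^*)\ge1-\exp(-c_1md_n)$ for all nodes $i$ and all $1\le m\le T$.
\end{theorem}

\section{Discussion and Extensions}\label{sec:disc}

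The logarithm in \eqref{eq:old} came from bounding the number of events on every edge separately. The algorithm uses only sums over the edges at a node or over the whole network, and these concentrate without truncation.

Our results share the limits of the original analysis. They are local, they require polynomially growing degrees, and they say nothing about horizons longer than exponential in $d_n$. Intensities may depend on the past but must be bounded, so neither C5 nor A1 covers the untruncated linear Hawkes process. Removing this boundedness assumption would be a natural extension.

\begin{appendices}

\section{Technical Conditions}\label{app:cond}

For $k\ne z_i^*$, define the \emph{margin} of node $i$ against label $k$ in window $m$ by
\[
\Delta_{m,i,k}(\theta,q)=l_m(\theta\mid q^{i\to z_i^*})-l_m(\theta\mid q^{i\to k}).
\]
Only edges in $A_i$ contribute to it. We assume the following for some constants $b\ge1$ and $\gamma,r_0\in(0,1]$, and for all $n$, $m$, $i$, $k\ne z_i^*$ and $\|\theta-\theta^*\|\le r_0$.

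\begin{itemize}
\item[A1] [\textbf{Boundedness}] The functions $\lambda_e(t\mid\theta,z)$ and $\log\lambda_e(t\mid\theta,z)$ and their gradients are bounded in norm by $b$ and continuous in $\theta$, uniformly in $n,e,t,z$ and the history.
\item[A2] [\textbf{Network Degree}] $d_n/b\le|A_i|\le b\,d_n$.
\item[A3] [\textbf{Identification and Initial Labels}] $\E\Delta_{m,i,k}(\theta^*,z^*)\ge4\gamma d_n$ and $\E\Delta_{1,i,k}(\theta^*,q^{(0)})\ge4\gamma d_n$.
\item[A4] [\textbf{Gradient Condition}] $(\theta-\theta^*)^\top\E\nabla\tilde l_m(\theta\mid z^*)\ge4\gamma\|\theta-\theta^*\|^2$.
\end{itemize}

These follow from the conditions of \citet{fang} after renaming constants. A1 is their C5, read uniformly and restricted to first derivatives near $\theta^*$. A2 is C6. The first half of A3 is C2 at $\theta^*$, for labelings with a single error, and the second half is C7. C3 implies that $\theta^*$ is the population maximizer for $q=z^*$, and the first inequality of C4 at this $q$ is then A4. The stationarity condition C1 makes the constants the same in all windows. The small radius $\delta$ in our theorems is the remaining part of C7.

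Uniformity is needed only because we ask for constants independent of $T$. Indeed, if $T$ is fixed and the bounds in C5 hold for all $\theta$, then \eqref{eq:lik} gives $\E|\mathrm{Regret}(T)|\le4b^2T$. Since $\log|A|\to\infty$, Markov's inequality alone then gives \eqref{eq:old}, for any sequence of estimates. The substance of the theorem is thus its dependence on $T$, which we now prove.

\section{Useful Lemmas}

Let $\mathcal F_m$ be the history of all edges up to time $m$, and put $d\tilde N_e=dN_e-\lambda_e^*\,dt$. We use two textbook facts.

\emph{Martingale isometry} \citep[Section II.4]{andersen}. If the $h_e$ are predictable, scalar or vector valued, and $\|h_e\|\le a$, then
\begin{equation}\label{eq:iso}
Z=\frac1{|A|}\sum_{e\in A}\int_{m-1}^mh_e\,d\tilde N_e
\quad\text{satisfies}\quad
\E[Z\mid\mathcal F_{m-1}]=0,\qquad\E\|Z\|^2\le\frac{a^2b}{|A|}.
\end{equation}

\emph{Bernstein's inequality} \citep[Theorem 2.8.1]{vershynin}. If $X_1,\dots,X_J$ are independent and $\E\exp(|X_j|/a)\le a$, then for each $x>0$ there is $c'>0$, depending only on $a$ and $x$, with
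\begin{equation}\label{eq:bern}
P\Big(\Big|\sum_j(X_j-\E X_j)\Big|>xJ\Big)\le2\exp(-c'J).
\end{equation}

Split the loss at the true labels as $\tilde l_m(\theta\mid z^*)=F_m(\theta)+D_m(\theta)$, where
\[
F_m(\theta)=\frac1{|A|}\sum_e\int_{m-1}^m(\lambda_e^\theta-\lambda_e^*\log\lambda_e^\theta)\,dt,
\qquad
D_m(\theta)=-\frac1{|A|}\sum_e\int_{m-1}^m\log\lambda_e^\theta\,d\tilde N_e .
\]
Let $\psi_e$ be $\nabla\log\lambda_e^\theta$ evaluated at $\theta^*$. The Fisher information of window $m$ is the random matrix
\[
I_m=\frac1{|A|}\sum_e\int_{m-1}^m\psi_e\psi_e^\top\lambda_e^*\,dt .
\]

\begin{lemma}\label{lem:quad}
We have $\E I_m\succeq4\gamma\,\Id$. Moreover, there is a constant $r_1\in(0,r_0]$ such that, whenever $I_m\succeq3\gamma\,\Id$, every $\theta=\theta^*+u$ with $\|u\|\le r_1$ satisfies
\begin{align}
F_m(\theta)-F_m(\theta^*)&\le u^\top\nabla F_m(\theta),\label{eq:star}\\
\|u-\eta\nabla F_m(\theta)\|&\le(1-2\gamma\eta+b^4\eta^2)\|u\|\qquad\text{for all }\eta>0.\label{eq:contract}
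\end{align}
\end{lemma}

\begin{proof}
By A1, $\lambda_e^\theta-\lambda_e^*=\lambda_e^*\psi_e^\top u+o(\|u\|)$ and $\nabla\log\lambda_e^\theta=\psi_e+o(1)$ uniformly as $u\to0$. Hence
\begin{equation}\label{eq:expand}
\nabla F_m(\theta)=\frac1{|A|}\sum_e\int_{m-1}^m(\lambda_e^\theta-\lambda_e^*)\nabla\log\lambda_e^\theta\,dt=I_mu+o(\|u\|),
\end{equation}
uniformly in $n$, $m$ and the data. Since $\E\nabla D_m(\theta)=0$, A4 gives $u^\top(\E I_m)u+o(\|u\|^2)\ge4\gamma\|u\|^2$. Letting $u\to0$ along each direction proves the first claim.

Choose $r_1$ so that the remainder in \eqref{eq:expand} has norm at most $\gamma\|u\|$ for $\|u\|\le r_1$. Put $s=u^\top I_mu\ge3\gamma\|u\|^2$. Integrating \eqref{eq:expand} along the segment from $\theta^*$ to $\theta$ gives
\[
F_m(\theta)-F_m(\theta^*)\le\tfrac12(s+\gamma\|u\|^2)\le s-\gamma\|u\|^2\le u^\top\nabla F_m(\theta).
\]
This proves \eqref{eq:star} and shows that $u^\top\nabla F_m(\theta)\ge2\gamma\|u\|^2$. The integral in \eqref{eq:expand} also gives $\|\nabla F_m(\theta)\|\le b^2\|u\|$. Thus $\|u-\eta\nabla F_m(\theta)\|^2\le(1-4\gamma\eta+b^4\eta^2)\|u\|^2$, and \eqref{eq:contract} follows from $\sqrt{1+x}\le1+x/2$.
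\end{proof}

We now fix the constants. Let $\beta_m=\max(0,b^4\eta_m^2-\gamma\eta_m)$. For both of our step sizes, $\sum_{m\le T}\beta_m\le H$ with $H$ independent of $T$. For $\eta_m=c/\sqrt T$ take $H=b^4c^2$, and for $\eta_m=cm^{-\alpha}$ note that only finitely many $\beta_m$ are nonzero. Set
\[
L=24b^3,\qquad r=\min\{r_1,\gamma/(2L)\},\qquad\delta=r\exp(-H).
\]
If all steps are at most $\gamma/b^4$, one may simply take $H=0$ and $\delta=r$. Write
\[
u_m=\theta^{(m)}-\theta^*,\qquad Y_{e,m}=1+N_e(m)-N_e(m-1),\qquad \xi_m=\nabla D_m(\theta^{(m-1)}),
\]
with the convention that $\xi_m=0$ if $\|u_w\|>r$ for some $w<m$. That event belongs to $\mathcal F_{m-1}$.

\begin{lemma}\label{lem:good}
Let $\mathcal G$ be the event that, for all $m\le T$, all $i$ and all $k\ne z_i^*$,
\begin{itemize}
\item[(a)] $\sum_{e\in A_i}Y_{e,m}\le3b|A_i|$;
\item[(b)] $\Delta_{m,i,k}(\theta^*,z^*)\ge3\gamma d_n$ and $\Delta_{1,i,k}(\theta^*,q^{(0)})\ge3\gamma d_n$;
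\item[(c)] $I_m\succeq3\gamma\,\Id$;
\item[(d)] $\|\xi_m\|\le\gamma\delta/2$.
\end{itemize}
Then $P(\mathcal G)\ge1-CT\exp(-c_1d_n)$.
\end{lemma}

\begin{proof}
Since $\lambda_e^*\le b$, the process $\exp\{N_e(t)-2bt\}$ is a supermartingale. So $\E[\exp(Y_{e,m})\mid\mathcal F_{m-1}]\le\exp(1+2b)$.

Taken entry by entry, each quantity in (a)--(d) is a sum over $A_i$, or an average over $A$, of independent terms bounded by $2b^3Y_{e,m}$. For (d) this holds conditionally on $\mathcal F_{m-1}$, which fixes $\theta^{(m-1)}$ and leaves the edges independent. The means are at most $2b|A_i|$ in (a), at least $4\gamma d_n$ in (b), at least $4\gamma\,\Id$ in (c), and zero in (d).

A failure therefore requires some entry to deviate from its mean by a fixed amount per term. There are at least $d_n/b$ terms, so by \eqref{eq:bern} each such deviation has probability at most $2\exp(-c'd_n/b)$. Take a union bound over the $O(nT)$ entries, and absorb the factor $n$ using $d_n=n^{r_d}$.
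\end{proof}

The next lemma is deterministic. We measure label error by $\epsilon(q)=\max_i\{1-q_i(z_i^*)\}$, and put $\epsilon_m=\epsilon(q^{(m)})$. From now on $n$ is so large that
\begin{equation}\label{eq:large}
\exp(-\gamma d_n)\le\min\Big\{\frac1{2n},\frac{\gamma\delta}{2L}\Big\},\qquad\min_k\pi_k^{(0)}\ge\frac1{2n}.
\end{equation}
Smaller $n$ are covered by enlarging $C$ in the theorems.

\begin{lemma}\label{lem:stay}
If $\|u_0\|\le\delta$, then on $\mathcal G$ we have $\|u_m\|\le r$ and $\epsilon_m\le\exp(-\gamma md_n)$ for $1\le m\le T$.
\end{lemma}

\begin{proof}
For $\|\theta-\theta^*\|\le r$, the term of edge $e$ in \eqref{eq:lik} and its gradient are bounded by $bY_{e,m}$. Under $q$, that edge has a wrongly labeled endpoint with probability at most $2\epsilon(q)$. By (a), the $Y_{e,m}$ sum to at most $3b^2d_n$ over $A_i$ and to at most $6b|A|$ over $A$. Summing over edges, we get for every such $\theta$ and every $q$
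\begin{gather}
|\Delta_{m,i,k}(\theta,q)-\Delta_{m,i,k}(\theta^*,q)|\le Lr\,d_n,\qquad
|\Delta_{m,i,k}(\theta^*,q)-\Delta_{m,i,k}(\theta^*,z^*)|\le L\epsilon(q)\,d_n,\label{eq:lipD}\\
\|\nabla\tilde l_m(\theta\mid q)\|\le L,\qquad
\|\nabla\tilde l_m(\theta\mid q)-\nabla\tilde l_m(\theta\mid z^*)\|\le L\epsilon(q).\label{eq:lipg}
\end{gather}
Let $R_m=\delta\prod_{w\le m}(1+\beta_w)$, so that $\|u_0\|\le R_0$ and $\delta\le R_m\le r$. We show by induction on $m\ge1$ that, for all $i$ and $k\ne z_i^*$,
\[
\Delta_{m,i,k}(\theta^{(m-1)},q^{(m-1)})\ge2\gamma d_n,\qquad\epsilon_m\le\exp(-\gamma md_n),\qquad\|u_m\|\le R_m .
\]

\emph{Margins.} Start from (b) and apply \eqref{eq:lipD}. For $m\ge2$, replacing $z^*$ by $q^{(m-1)}$ costs at most $L\epsilon_{m-1}d_n\le\gamma d_n/2$. For $m=1$, (b) already covers $q^{(0)}$. Replacing $\theta^*$ by $\theta^{(m-1)}$ then costs at most $Lrd_n\le\gamma d_n/2$.

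\emph{Labels.} We have $\pi^{(m-1)}_{z_i^*}\ge1/(2n)$. For $m=1$ this is in \eqref{eq:large}, and for $m\ge2$ node $i$ alone contributes this much to \eqref{eq:pi}. So \eqref{eq:q} gives
\[
1-q_i^{(m)}(z_i^*)\le\sum_{k\ne z_i^*}\frac{q_i^{(m)}(k)}{q_i^{(m)}(z_i^*)}
\le\sum_{k\ne z_i^*}\frac{\pi_k^{(m-1)}}{\pi_{z_i^*}^{(m-1)}}\exp(-2\gamma md_n)
\le2n\exp(-2\gamma md_n),
\]
which is at most $\exp(-\gamma md_n)$ by \eqref{eq:large}.

\emph{Parameters.} By \eqref{eq:lipg},
\begin{equation}\label{eq:g}
\|g_m-\nabla F_m(\theta^{(m-1)})-\xi_m\|\le L\epsilon_m .
\end{equation}
By (c), we may apply \eqref{eq:contract} to the update \eqref{eq:theta}, and obtain
\begin{equation}\label{eq:rec}
\|u_m\|\le(1-2\gamma\eta_m+b^4\eta_m^2)\|u_{m-1}\|+\eta_m(\|\xi_m\|+L\epsilon_m).
\end{equation}
The first coefficient is nonnegative because $\gamma\le1\le b$. By (d) and \eqref{eq:large}, $\|\xi_m\|+L\epsilon_m\le\gamma\delta\le\gamma R_{m-1}$. Hence $\|u_m\|\le(1+\beta_m)R_{m-1}=R_m$.
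\end{proof}

\section{Proofs of Theorems \ref{thm:regret}, \ref{thm:rate} and \ref{thm:labels}}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Write $\eta=c/\sqrt T$ and
\[
\zeta_m=D_m(\theta^{(m-1)})-D_m(\theta^*)-u_{m-1}^\top\xi_m,
\]
again set to zero if $\|u_w\|>r$ for some $w<m$. This has the form \eqref{eq:iso} with $a=2b$. The $\zeta_m$ are therefore martingale differences, and $\E(\sum_m\zeta_m)^2\le4b^3T/|A|$. By Chebyshev's inequality, $\sum_m\zeta_m\le\sqrt T$ with probability at least $1-4b^3/|A|$. We work on the intersection of this event with $\mathcal G$, which has the required probability by Lemma~\ref{lem:good}.

By Lemma~\ref{lem:stay}, all iterates lie within distance $r\le1$ of $\theta^*$. By \eqref{eq:lipg}, moving from $\theta^{(m-1)}$ to $\theta^{(m)}$ changes $\tilde l_m(\cdot\mid z^*)$ by at most $L^2\eta$. Using \eqref{eq:star} at $\theta^{(m-1)}$, and then \eqref{eq:g},
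\begin{align*}
\tilde l_m(\theta^{(m)}\mid z^*)-\tilde l_m(\theta^*\mid z^*)
&\le L^2\eta+u_{m-1}^\top\big\{\nabla F_m(\theta^{(m-1)})+\xi_m\big\}+\zeta_m\\
&\le L^2\eta+u_{m-1}^\top g_m+L\epsilon_m+\zeta_m .
\end{align*}
Squaring $u_m=u_{m-1}-\eta g_m$ and using $\|g_m\|\le L$ gives
\[
u_{m-1}^\top g_m\le\frac{\|u_{m-1}\|^2-\|u_m\|^2}{2\eta}+\frac{L^2\eta}2 .
\]
Now sum over $m$. Since $\|u_0\|\le1$ and $\sum_m\epsilon_m\le\sum_m2^{-m}\le1$,
\[
\mathrm{Regret}(T)\le\frac1{2\eta}+\frac32L^2\eta T+L+\sqrt T
\le\Big(\frac1{2c}+\frac{3cL^2}2+L+1\Big)\sqrt T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Choose a constant $m_0$ with $b^4\eta_m\le\gamma$ for all $m>m_0$. Put $x_m=\E[\|u_m\|\mathbf 1_{\mathcal G}]$, so that $x_m\le1$, and put $\bar x=(b^{3/2}+L)/(\gamma\sqrt{|A|})$. By \eqref{eq:iso}, $\E\|\xi_m\|\le b^{3/2}|A|^{-1/2}$. On $\mathcal G$ we have $\epsilon_m\le1/n\le|A|^{-1/2}$. Taking expectations in \eqref{eq:rec} gives
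\[
x_m-\bar x\le(1-\gamma\eta_m)(x_{m-1}-\bar x)\qquad(m>m_0).
\]
Hence, for all $m\le T$,
\[
x_m\le\bar x+\exp\Big(-\gamma\sum_{m_0<w\le m}\eta_w\Big)\le\bar x+C\exp(-\gamma c\,m^{1-\alpha}).
\]
The result follows from Markov's inequality and $P(\mathcal G)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Combine Lemmas~\ref{lem:good} and~\ref{lem:stay}, taking $c_1\le\gamma$.
\end{proof}

\end{appendices}
\end{document}
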